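# A Short Proof of Uniform Convergence for Quantization-Based Multiple-Output Regression Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Charlier et al. (2016) approximated multiple-output regression quantiles by replacing the covariate with an optimal quantization of it, and showed that the error vanishes uniformly as the grid size grows. Their proof rests on a detailed study of the Hessian of the conditional risk. We give a short, self-contained proof based on one observation: the inequalities that confine the minimizer of a convex function to a ball are preserved by averaging over a quantization cell. The argument requires neither a Hessian nor a bound on the distance between the exact and quantized risks. It applies whenever the target quantiles are uniquely defined, and it removes the Lipschitz, smoothness and second-moment conditions of the original result. We also give a direct proof of uniqueness and briefly treat the sample quantiles.

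## 1 Introduction

Quantile regression, which goes back to Koenker and Bassett (1978), describes a conditional distribution through a family of convex minimization problems. Hallin et al. (2010) carried this idea over to multivariate responses by means of directional quantiles, and Hallin et al. (2015) studied their nonparametric regression version. In the single-output case, Charlier et al. (2015) had proposed localizing in the covariate through optimal quantization. Charlier et al. (2016), hereafter CPS16, combined the two constructions. Their main result, Theorem 2.1, states that the quantization-based quantiles converge to the population ones uniformly over the support of the covariate. (A journal version appeared as Charlier et al., 2020. Our numbering and comparisons refer to the working paper.)

The proof in CPS16, which is the only one we know of, goes through five lemmas. It bounds the distance between the exact and quantized risks, then the distance between their minimal values, and passes to the minimizers by a second-order expansion. Most of the work goes into showing that the Hessian exists and is continuous and positive definite. One could replace the expansion with the argmin lemma of Hjort and Pollard (1993, Lemma 2). That route still calls for two estimates, both uniform in the covariate: an upper bound on the distance between the risks, and a lower bound on the growth of the exact risk around its moving minimizer.

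The objective of this paper is to show that neither estimate is needed. Fix a covariate value and a small sphere centered at the corresponding quantile. At all nearby covariate values, the risk is larger on the sphere than at its center. The same is then true of every average of these risks, and the quantized risk is such an average. By convexity, the exact and quantized quantiles both lie inside the sphere.

Both ingredients have a history. The convexity step is the one underlying the lemma of Hjort and Pollard. The averaging step is a local form of the argument showing that minimizers of expected losses have convex level sets; see Osband (1985) and Gneiting (2011, Theorem 6). Our contribution is to observe that together they replace the whole analytic part of the original proof.

Section 2 introduces the quantiles, states the theorem and compares its assumptions with the original ones. Section 3 gives a complement on sample quantiles, and Section 4 summarizes. The theorem is proved in Appendix A, and the other two results in Appendices B and C.

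## 2 Regression quantiles and their quantized approximation

### 2.1 The population quantiles

Consider a $d$-dimensional covariate $X$ and an $m$-dimensional response $Y$ that satisfy the following.

**Assumption (A₀)** (i) $Y=M(X,\varepsilon)$, where the random $m$-vector $\varepsilon$ is independent of $X$ and $\mathrm E|\varepsilon|<\infty$; (ii) the distribution $P_X$ of $X$ has compact support $S_X$ and gives no mass to hyperplanes; (iii) $M(x,z)=M_{a,x}+M_{b,x}z$, where the vector $M_{a,x}$ and the invertible matrix $M_{b,x}$ depend continuously on $x\in S_X$.

Fix $\boldsymbol\alpha=\alpha u$, with $\alpha\in(0,1)$ and $u$ a unit vector of $\mathbb R^m$. Let $\Gamma_u$ be an $m\times(m-1)$ matrix whose columns complete $u$ into an orthonormal basis. For $\theta=(a,c')'\in\mathbb R\times\mathbb R^{m-1}$, define the residual and the check function by

$$
r_\theta(y)=u'y-c'\Gamma_u'y-a,\qquad \rho_\alpha(t)=\tfrac12|t|+\big(\alpha-\tfrac12\big)t .
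$$

The regression quantile $q_{\boldsymbol\alpha,x}$ at $x\in S_X$ is the minimizer of the convex risk

$$
G_x(\theta)=\mathrm E\big[\rho_\alpha(r_\theta(Y))\mid X=x\big]=\mathrm E\big[\rho_\alpha\big(r_\theta(M(x,\varepsilon))\big)\big].
$$

This definition presupposes that there is exactly one minimizer. The following condition guarantees it.

**Assumption (B₀)** The support of $\varepsilon$ contains a connected open set $O$ such that $P[\varepsilon\in O]=1$.

**Proposition 2.1.** *Under Assumptions (A₀) and (B₀), $G_x$ has a unique minimizer for every $x\in S_X$.*

This is a version of Proposition 2.1 in Hallin et al. (2010), which CPS16 quotes. To keep the paper self-contained, we prove it in Appendix B.

### 2.2 The approximation through quantization

Fix $p\ge1$. An optimal $N$-grid $\gamma^N$ minimizes $\mathrm E[\operatorname{dist}(X,\gamma)^p]$ over all $\gamma\in(\mathbb R^d)^N$. Take any sequence of such grids. Write $\tilde x$ and $\tilde X^N$ for the points of $\gamma^N$ nearest to $x$ and $X$, with ties broken by any measurable rule. The quantization-based quantile $\tilde q^N_{\boldsymbol\alpha,x}$ is any minimizer of

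$$
\tilde G^N_x(\theta)=\mathrm E\big[\rho_\alpha(r_\theta(Y))\mid \tilde X^N=\tilde x\big].
$$

**Theorem 2.1.** *Let Assumption (A₀) hold, and suppose that $G_x$ has a unique minimizer for every $x\in S_X$, as is the case under Assumption (B₀). Then, for $N$ large enough, $\tilde G^N_x$ attains its minimum for every $x\in S_X$ and, whichever minimizers are chosen,*

$$
\sup_{x\in S_X}\big|\tilde q^N_{\boldsymbol\alpha,x}-q_{\boldsymbol\alpha,x}\big|\to0\qquad\text{as }N\to\infty .
$$

### 2.3 Comparison with the original assumptions

Assumption (A) of CPS16 implies (A₀): it asks in addition for Lipschitz coefficients and $\mathrm E|\varepsilon|^p<\infty$. Since their statement treats $q_{\boldsymbol\alpha,x}$ as uniquely defined, Theorem 2.1 contains their theorem.

Their Assumption (B) requires $\varepsilon$ to have a bounded density $f$ with connected support and finite second moments, such that

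$$
|f(z_1)-f(z_2)|\le C|z_1-z_2|^s\big(1+\tfrac12|z_1+z_2|^2\big)^{-(3+r+s)/2}\tag{2.1}
$$

for some $C,s>0$ and $r>m-1$. This calls for two comments.

First, (2.1) cannot hold for all pairs $z_1,z_2$, as it is printed there. Letting $|z_2|\to\infty$ with $z_1$ fixed would show that $f$ is constant. The condition must therefore be weakened, for instance by restricting it to $|z_1-z_2|\le1$. Our proof uses neither (2.1) nor this defect, so it is valid however the condition is repaired.

Second, any local form of (2.1) makes $f$ continuous. If "connected support" means that $\{f>0\}$ is connected, or that the interior of its closure is, then (B₀) holds with that set as $O$. If it only means that the closure of $\{f>0\}$ is connected, Theorem 2.1 still applies whenever the quantiles are unique. Under that last reading, however, both uniqueness and convergence may fail.

**Example 2.1.** Take $p=m=2$, $\alpha=\frac12$, $u=(0,1)'$ and $\Gamma_u=(1,0)'$. Let $\varepsilon$ have density proportional to $(v,w)\mapsto(w^2-v^2)_+(1-v^2-w^2)_+$. This density is Lipschitz, and its closed support consists of two quarter discs meeting at the origin. Let $X$ be uniform on $[-1,2]$ and $Y=(\varepsilon_1+X\varepsilon_2,\varepsilon_2)'$.

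By central symmetry, $a=0$ is optimal for each $c$. For $|c|\le\frac13$, the residual $(1-cx)\varepsilon_2-c\varepsilon_1$ almost surely has the sign of $\varepsilon_2$, so that

$$
G_x(0,c)=\tfrac12(1-cx)\,\mathrm E|\varepsilon_2| .
$$

By convexity, all these values of $c$ are optimal at $x=0$, while every minimizer has $c\ge\frac13$ if $x>0$ and $c\le-\frac13$ if $x<0$. The optimal grid cuts $[-1,2]$ into $N$ equal intervals, and the same conclusions hold for $\tilde G^N_x$ with $x$ replaced by the midpoint of its interval. When $N\equiv1\pmod 3$, one interval has a positive midpoint and contains negative points. The supremum in Theorem 2.1 is then at least $\frac23$, for any choice of minimizers.

## 3 Sample quantiles

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, also independent of $(X,Y)$. Let $\hat\gamma^{N,n}$ be an $N$-grid computed from the first $n$ of them, and write $\hat x$ and $\hat X_i$ for the projections of $x$ and $X_i$ onto it. The sample quantile $\hat q^{N,n}_{\boldsymbol\alpha,x}$ is any minimizer of

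$$
L_n(\theta)=\frac1n\sum_{i=1}^n\rho_\alpha(r_\theta(Y_i))\,\mathbb I_{[\hat X_i=\hat x]} .
$$

Theorem 3.1 of CPS16 concerns its weak consistency for fixed $N$. Their Appendix B takes as a standing assumption that

$$
\operatorname{Proj}_{\hat\gamma^{N,n}}(X)\to\tilde X^N\quad\text{almost surely as }n\to\infty .\tag{3.1}
$$

Under the same assumption, convexity gives almost sure convergence.

**Theorem 3.1.** *Let Assumption (A₀) and (3.1) hold. Let $x\in S_X$ have a single nearest point in $\gamma^N$, and suppose that $\tilde G^N_x$ has a unique minimizer. Then $\hat q^{N,n}_{\boldsymbol\alpha,x}\to\tilde q^N_{\boldsymbol\alpha,x}$ almost surely as $n\to\infty$.*

The original proof also relies on this uniqueness. Unlike the original statement, ours leaves out the $P_X$-null set of points with several nearest grid points, at which (3.1) does not determine the limit of $\hat x$. Theorem 2.1 involves no such exclusion.

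## 4 Summary

The uniform approximation theorem of CPS16 follows from three facts: quantization cells shrink, the conditional risk is jointly continuous and convex in its parameter, and averaging preserves strict inequalities. The proof works with continuous coefficients and an integrable error. Its only further requirement is that the target quantiles be unique, and Example 2.1 shows that this cannot be dropped.

## A Proof of Theorem 2.1

Call $C^N_x=\{z\in S_X:\tilde z=\tilde x\}$ the cell of $x$. We need one lemma, and both its parts are known. Part (i) is classical (Graf and Luschgy, 2000, Theorem 4.1). Part (ii), with essentially the argument below, is in Charlier et al. (2015, Lemma A.2), from which CPS16 quotes it.

**Lemma A.1.** *Under Assumption (A₀), (i) the points of $\gamma^N$ are distinct and their cells have positive probability; (ii) the largest cell diameter tends to zero as $N\to\infty$.*

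**Proof.** (i) A repeated grid point, or one whose cell has probability zero, could be deleted without changing the quantization error. Since $S_X$ is infinite, we could then add a point $z\in S_X$ not in the grid. This strictly reduces the distance to the grid on a neighborhood of $z$, which has positive probability, and so contradicts optimality.

(ii) The optimal error $\mathrm E[\operatorname{dist}(X,\gamma^N)^p]$ tends to zero, because $S_X$ has a finite $t$-net for every $t>0$. Fix $\eta>0$ and cover $S_X$ by finitely many open balls of radius $\eta$ centered in $S_X$. Let $w>0$ be the smallest of their probabilities. If some $x\in S_X$ is at distance at least $3\eta$ from $\gamma^N$, then a ball containing $x$ lies at distance at least $\eta$ from $\gamma^N$, and the error is at least $w\eta^p$. This is impossible for large $N$, and all cells then have diameter at most $6\eta$. ∎

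**Proof of Theorem 2.1.** Since $|M(z,\varepsilon)|\le C(1+|\varepsilon|)$ for all $z\in S_X$, dominated convergence shows that $(z,\theta)\mapsto G_z(\theta)$ is continuous. By Lemma A.1(i) and the independence of $X$ and $\varepsilon$,

$$
\tilde G^N_x(\theta)=\mathrm E\big[G_X(\theta)\mid X\in C^N_x\big].\tag{A.1}
$$

Fix $\delta>0$ and $x_0\in S_X$, and put $q_0=q_{\boldsymbol\alpha,x_0}$. Consider the following property of a convex function $g:\mathbb R^m\to\mathbb R$:

$$
g(\theta)>g(q_0)\quad\text{whenever }|\theta-q_0|=\delta .\tag{A.2}
$$

By convexity along rays from $q_0$, the inequality extends to $|\theta-q_0|\ge\delta$. Hence such a function attains its minimum, and does so only within distance $\delta$ of $q_0$.

By uniqueness, $G_{x_0}$ satisfies (A.2). By joint continuity and compactness of the sphere, there is $\eta=\eta(x_0)>0$ such that $G_z$ satisfies (A.2) for all $z\in S_X$ with $|z-x_0|<2\eta$.

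Take $N$ so large that all cells have diameter at most $\eta$, and let $x\in S_X$ satisfy $|x-x_0|<\eta$. Then $G_z$ satisfies (A.2) for every $z\in C^N_x$. In particular $G_x$ does, and so does the average $\tilde G^N_x$ in (A.1). The minimizers of both functions therefore lie within distance $\delta$ of $q_0$, which gives

$$
\big|\tilde q^N_{\boldsymbol\alpha,x}-q_{\boldsymbol\alpha,x}\big|<2\delta .
$$

Finitely many of the balls $\{x:|x-x_0|<\eta(x_0)\}$ cover $S_X$. For $N$ large enough, this bound thus holds at every $x\in S_X$. ∎

## B Proof of Proposition 2.1

Put $W=M(x,\varepsilon)$ and $V=M(x,O)$. The set $V$ is open, connected and contained in the support of $W$, and $P[W\in V]=1$.

*Existence.* Since $W$ is integrable and not concentrated on a hyperplane, $\theta\mapsto\mathrm E|a+c'\Gamma_u'W|$ is a norm on $\mathbb R^m$. The bound

$$
G_x(\theta)\ge\min(\alpha,1-\alpha)\big(\mathrm E|a+c'\Gamma_u'W|-\mathrm E|u'W|\big)
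$$

shows that the continuous function $G_x$ tends to infinity with $|\theta|$, so it attains its minimum. The same argument applies to the law of $Y$ given a cell. Under (B₀), $\tilde q^N_{\boldsymbol\alpha,x}$ therefore exists for every $N$.

*Uniqueness.* Let $\theta_0,\theta_1$ be minimizers, with residuals $r_0,r_1$. The inequality $G_x(\theta_0)+G_x(\theta_1)\le2G_x\big(\frac{\theta_0+\theta_1}2\big)$ reads

$$
\mathrm E\big[\,|r_0(W)|+|r_1(W)|-|r_0(W)+r_1(W)|\,\big]\le0 .
$$

Thus $r_0(W)r_1(W)\ge0$ almost surely, and by continuity $r_0r_1\ge0$ on $V$.

The set $V$ meets the hyperplane $H=\{r_0=0\}$. Otherwise, by connectedness, $r_0$ would have a constant nonzero sign on $V$. Dominated convergence would then give $\partial_aG_x(\theta_0)\in\{-\alpha,1-\alpha\}$, which is impossible at a minimizer.

For $y\in V\cap H$ and all small $t$ of either sign,

$$
0\le r_0(y+tu)\,r_1(y+tu)=t\,\big(t+r_1(y)\big),
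$$

which forces $r_1(y)=0$. The affine function $r_1-r_0$ is constant in the direction $u$, so it vanishes on the nonempty open set $(V\cap H)+\mathbb Ru$. It is therefore identically zero, that is, $\theta_0=\theta_1$. ∎

## C Proof of Theorem 3.1

By (3.1), Fubini's theorem and Lemma A.1(i), almost surely each of the $N$ distinct points of $\gamma^N$ is a limit of points of $\hat\gamma^{N,n}$. After relabeling, $\hat\gamma^{N,n}\to\gamma^N$ almost surely.

For $\eta>0$, let $D_\eta$ be the set of points whose distances to some two distinct points of $\gamma^N$ differ by at most $2\eta$. Almost surely, for large $n$, the point $x$ and all points outside $D_\eta$ receive the same label in both grids. The indicators of $[\hat X_i=\hat x]$ and $[X_i\in C^N_x]$ then agree unless $X_i\in D_\eta$. For each $\theta$, the strong law of large numbers gives, almost surely,

$$
\limsup_{n\to\infty}\big|L_n(\theta)-P[X\in C_x^N]\,\tilde G^N_x(\theta)\big|\le\mathrm E\big[\rho_\alpha(r_\theta(Y))\,\mathbb I_{[X\in D_\eta]}\big].
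$$

As $\eta\downarrow0$ along a sequence, $D_\eta$ decreases to a finite union of hyperplanes, so the right-hand side tends to zero.

Almost surely, $L_n$ therefore converges to $P[X\in C^N_x]\,\tilde G^N_x$ at all rational $\theta$. Finite convex functions on $\mathbb R^m$ that converge to finite limits on a dense set converge uniformly on compact sets (Rockafellar, 1970, Theorem 10.8). Hence, for each $\delta>0$, the function $L_n$ eventually satisfies (A.2) with $q_0=\tilde q^N_{\boldsymbol\alpha,x}$, and its minimizers lie within distance $\delta$ of that point. ∎
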